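# Two-term subspace conjugate gradient methods with Wolfe line search cannot attain the optimal complexity for any choice of coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper proves a lower bound for all methods whose search direction is a descent direction in the span of the current gradient and the previous step, and whose stepsize is exact or satisfies the Wolfe conditions, possibly with a bounded additive tolerance. The two coefficients of the direction may have either sign and may be chosen with full knowledge of the objective. For every sufficiently large $\kappa$, we construct one smooth strongly convex function on $\mathbb R^d$, $d\le\kappa^3$, with condition number at most $\kappa$, on which each such method needs more than $\kappa^{1/2+\varepsilon_0}$ iterations to halve the optimality gap. Here $\varepsilon_0=10^{-6}$ is not optimized. Thus no parameter formula, subspace model or restart rule gives this class the optimal $O(\sqrt\kappa)$ complexity. The proof shows that the line search forces frequent approximate restarts, and that these restarts create too many zeros in the residual polynomials.

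**Keywords:** conjugate gradient method; subspace minimization; Wolfe line search; restart strategy; lower complexity bound

**Mathematics Subject Classification:** 65K05, 90C25, 90C60

## 1. Introduction

We consider the problem

$$\min f(x),\quad x\in\mathbb R^d, \tag{1.1}$$

where $f$ is strongly convex with modulus $\mu_f$ and has an $L$-Lipschitz gradient. Its condition number is $\kappa=L/\mu_f$ and its minimum is $f^*=f(x^*)$. We write $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$.

When $f$ is quadratic, the conjugate gradient (CG) method of Hestenes and Stiefel [1] halves $f-f^*$ in $O(\sqrt\kappa)$ iterations, using steps

$$s_k\in\operatorname{span}\{g_k,s_{k-1}\}. \tag{1.2}$$

The nonlinear CG methods of Fletcher and Reeves [2], Polak and Ribière [3], Dai and Yuan [4], Hager and Zhang [5], and Dai and Kou [6] all keep this two-term form. Yuan and Stoer [7] obtained the two coefficients by minimizing a quadratic model over the plane in (1.2), and this subspace minimization approach was developed in [8, 9]. Xing, Chen and Tang [10] extended it to Riemannian manifolds, combined it with a nonmonotone Wolfe line search and a restart test, and established R-linear convergence. In subspace minimization methods the coefficient of $s_{k-1}$ can be negative. One of the four directions in [10] may even point straight back along the previous step.

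Outside the quadratic case, $O(\sqrt\kappa)$ iterations per halving is still the optimal order [11]. It is attained by Nesterov's method [12] and by exact minimization over suitable three-dimensional subspaces [13]. This raises the question of whether some choice of coefficients in (1.2), together with a standard line search, attains it too.

The negative results known to us concern particular coefficients. Nemirovsky and Yudin [11] and Das Gupta et al. [14] gave slow examples for classical CG formulas. The closest work is by Kuruzov et al. [15], who proved that exact minimization over the plane in (1.2), and over various larger subspaces, needs order $\kappa$ iterations per digit asymptotically. For the heavy-ball method, which also has the form (1.2), acceleration was ruled out by Goujaud et al. [16] for constant parameters. Ma and Zhang [17] did so on the smooth convex class for parameters fixed in advance, following work on gradient descent by Ma and Chen [18]. These results give larger gaps than ours, but they do not exclude a better adaptive rule.

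### 1.1. Contributions

We answer the question in the negative for Wolfe and exact line searches.

(i) For every sufficiently large $\kappa$, we construct a function and a starting point such that every sequence satisfying (1.2), with descent directions and Wolfe or exact steps, obeys
$$f(x_k)-f^*>\tfrac12\,(f(x_0)-f^*)\quad\text{for all }k\le\kappa^{1/2+\varepsilon_0},\qquad\varepsilon_0=10^{-6}$$
(Theorem 2). The signs and sizes of the coefficients are unrestricted. The bound covers the method of [10] on $\mathbb R^d$.

(ii) We show that on this function the line search forces any fast run to lose its momentum repeatedly (Theorem 1). We use the known fact that two-term recursions multiply areas by the momentum coefficient; see, e.g., [19].

(iii) Signed coefficients allow backward motion and large cancelling updates. We handle these with three devices: an objective defined implicitly so that its own value serves as a clock, a comparison estimate that respects cancellation, and a count of complex zeros.

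### 1.2. Organization and preliminaries

Section 2 defines the class of methods, and Section 3 constructs the objective. Section 4 proves the loss of momentum, Section 5 proves the lower bound, and Section 6 concludes.

We write $\Delta\xi_k=\xi_{k+1}-\xi_k$ and $t_+=\max\{t,0\}$. For $w,w'\in\mathbb R^2$, let $w\wedge w'=\det(w,w')$. The Bregman divergence of $\varphi$ is
$$\mathcal D_\varphi(x',x)=\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),x'-x\rangle.$$
Besides Jensen's formula, Harnack's inequality and the argument principle, we use three standard facts.

- **(F1)** If $\varphi$ is convex with $L$-Lipschitz gradient, then $\mathcal D_\varphi(x',x)\ge\|\nabla\varphi(x')-\nabla\varphi(x)\|^2/(2L)$ [12].
- **(F2)** If $\deg p\le n$, then $\max_{[a,b]}|p'|\le2n^2(b-a)^{-1}\max_{[a,b]}|p|$ (Markov's inequality [20]).
- **(F3)** If $\deg p\le n$, $0<\mu\le1/2$ and $\mu\le R\le1$, then $|p(\lambda)|\le e^{Cn\sqrt R}\max_{[\mu,1]}|p|$ for complex $|\lambda|\le R$, with an absolute constant $C$ (the Bernstein–Walsh inequality [21]).

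## 2. Two-term methods with nonmonotone Wolfe line search

Fix $0<\sigma_1<\sigma_2<1$ and a tolerance $\bar\delta\ge0$. The line search conditions are

$$f(x_{k+1})\le f(x_k)+\bar\delta+\sigma_1\langle g_k,s_k\rangle, \tag{2.1}$$

$$\langle g_{k+1},s_k\rangle\ge\sigma_2\langle g_k,s_k\rangle. \tag{2.2}$$

**Algorithm 1** A generic two-term method.

- **Step 0:** Take $x_0$. Set $s_{-1}=0$ and $k=0$.
- **Step 1:** If $g_k=0$, stop.
- **Step 2:** Choose any $\eta_k\in\operatorname{span}\{g_k,s_{k-1}\}$ with $\langle g_k,\eta_k\rangle<0$.
- **Step 3:** Set $x_{k+1}=x_k+\alpha_k\eta_k$, where $\alpha_k>0$ either satisfies (2.1) and (2.2) or minimizes $f$ along $\eta_k$.
- **Step 4:** Increase $k$ by one and return to Step 1.

**Remark 1.** A restart is the choice $\eta_k=-g_k$. The case $\bar\delta=0$ contains the standard and strong Wolfe searches. The tolerances in [10] satisfy $\delta_k\le1$, so that method, applied on $\mathbb R^d$, is an instance with $\bar\delta=1$.

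Define the *cost* of step $k$ by $c_k=f(x_k)-f(x_{k+1})+2\bar\delta$.

**Lemma 1.** *Every step of Algorithm 1 satisfies*
$$\min\{\mathcal D_f(x_{k+1},x_k),\mathcal D_f(x_k,x_{k+1})\}\le\frac{c_k}{\sigma_1},\qquad\|\Delta g_k\|^2\le\frac{2Lc_k}{\sigma_1},$$
$$|\langle g_k,s_k\rangle|+|\langle g_{k+1},s_k\rangle|\le\frac{3}{1-\sigma_2}\|\Delta g_k\|\,\|s_k\|.$$

*Proof.* Under (2.1), we have $f(x_{k+1})-f(x_k)\le\bar\delta$ and $\sigma_1|\langle g_k,s_k\rangle|\le c_k-\bar\delta$. Hence $\mathcal D_f(x_{k+1},x_k)\le c_k/\sigma_1$. For an exact step, $\mathcal D_f(x_k,x_{k+1})=f(x_k)-f(x_{k+1})\le c_k$. The second bound follows from (F1).

Both kinds of step satisfy (2.2), which gives $(1-\sigma_2)|\langle g_k,s_k\rangle|\le\langle\Delta g_k,s_k\rangle$. The last bound follows. □

## 3. Our construction

### 3.1. The objective function

Let $X$ be a large integer, and set
$$M=X^{200},\quad T=M^{1200},\quad\mu=1/T,\quad Q=M^8\sqrt T,\quad D=T/\sqrt M,$$
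$$\rho=M^{20},\quad\zeta=M^{-22},\quad\nu=M^{-60},\quad F=\frac1{X^2M^2T},\quad\bar F=\frac1{XMD}.$$
All asymptotic notation refers to $X\to\infty$. The constants in $O(\cdot)$ and $\lesssim$, and the rates in $o(\cdot)$, depend at most on $\sigma_1$ and $\sigma_2$.

Let $\psi(t)=\int_0^t\min\{1,\tau_+\}\,d\tau$. For $\lambda\in\{\nu,1-\nu\}$, $w\in\mathbb R^2$ and $\varrho\in\mathbb R$, define
$$V_\lambda(w,\varrho)=\max\Big\{\langle\xi,w\rangle-\varsigma\varrho-\frac{\|\xi\|^2}{2\lambda}-\frac{\rho\varsigma^2}{2\zeta}:\ \xi\in\mathbb R^2,\ \|\xi\|\le\varsigma\le\zeta\Big\}.$$
The maximand is strongly concave in $(\xi,\varsigma)$, and the following properties are immediate.

- **(V1)** $V_\lambda$ is convex, continuously differentiable and invariant under rotations of $w$. It satisfies $0\le V_\lambda\le\zeta(\|w\|+|\varrho|)$ and $-\zeta\le\partial_\varrho V_\lambda\le0$. Its Bregman divergence is at most $\frac\lambda2\|w'-w\|^2+\frac\zeta{2\rho}(\varrho'-\varrho)^2$.
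- **(V2)** If $\|w\|\le\varrho$, then $V_\lambda$ and its gradient vanish.
- **(V3)** If $\varrho\le-\rho$, the maximizer has $\varsigma=\zeta$. Then $V_\lambda$ is a Huber function of $w$ plus a nonnegative affine function of $\varrho$. The Huber function is at least $\zeta\|w\|-\zeta^2/(2\lambda)$. Its gradient is $\mathcal P(\lambda w)$, where $\mathcal P$ is the projection onto the disc of radius $\zeta$.

The vector $x$ consists of the blocks below. For each block we give its value at $x_0$ and its contribution to a function $h(x,z)$, $z\in\mathbb R$.

**Slow coordinate.** One coordinate is written $\sqrt{2T}\,\pi$, with $\pi=1$ initially. It does not enter $h$.

**Walls.** For $j=1,\dots,3T$, a coordinate $v_j$ starts at $1/X$ and contributes
$$\tfrac12\big((1-j/T)/X-v_j\big)_+^2.$$

**Gates.** For $m=1,\dots,2M$, the coordinates $y_{mj}$ ($T\le j\le T^2$) and $\bar y_{mj}$ ($1\le j\le D$) start at $0$. With $\lambda_j=j/T^2$, they contribute
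$$\frac12\sum_j(\lambda_j-\mu)y_{mj}^2+\frac12\sum_j(|\bar y_{mj}|-\bar Fj)_+^2+\frac{\psi(m-Mz-\ell_m(x))}{XM^2},$$
where $\ell_m(x)=XM^2\big(F\sum_jy_{mj}+\bar F\sum_j\bar y_{mj}\big)$.

**Funnels.** For $i=1,\dots,2Q$, a pair of coordinates is written $w_i/\sqrt Q$, with $w_i=(\rho,0)$ initially. It contributes
$$\frac{\psi(Qz-i-\mu\rho XQ\,w_{i,2})}{XQ^2}+\frac12\Big(\frac{\|w_i\|}{\sqrt Q}-1\Big)_+^2+\frac1Q(V_\nu+V_{1-\nu})(w_i,\varrho_i(z)),$$
where $\varrho_i(z)=2\rho\big(1+M(z-\psi(z-2)-i/Q)\big)$.

Put $H(x,z)=\frac\mu2\|x\|^2+h(x,z)-z$, and define $f$ by

$$H(x,f(x))=0. \tag{3.1}$$

The blocks have the following roles. The walls make rapid new progress of $\pi$ costly. Each gate starts a family of linear modes when $f$ passes a given level. Each funnel records the velocity of $\pi$ as an angular momentum when $f$ passes a given level, and then closes around $w_i$.

**Lemma 2.** *Equation (3.1) defines a nonnegative $C^1$ function with the following properties.*

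*(a) The vector $\nabla_xH(x,f(x))$ equals $\nabla f(x)$ times a scalar $1+o(1)$. Between two points of the graph of $f$, $\mathcal D_H=(1+o(1))\mathcal D_f$.*

*(b) The quantities $|\ell_m(x)|$ and $\mu\rho XQ\|w_i\|$ are at most $o(1)(1+\sqrt{f(x)})$.*

*(c) We have $f(x_0)=1+o(1)$. The function $f$ is strongly convex with modulus $(1-o(1))\mu$, and $\nabla f$ is Lipschitz with an absolute constant.*

*Proof.* Every term of $h$ is nonnegative and jointly convex in $(x,z)$. For the funnels this uses (V1) and the concavity of $\varrho_i$. Moreover,
$$|\partial_zh|\le4/X+8\zeta\rho M=o(1).$$
Hence (3.1) has a unique solution, which is nonnegative and $C^1$, and $\nabla_xH=(1-\partial_zh)\nabla f$. Since $H$ vanishes on the graph, $\mathcal D_H=(1-\partial_zh)\mathcal D_f$ there. This proves (a) and the strong convexity.

On the graph, the nonnegative terms of $\frac\mu2\|x\|^2+h$ add up to $z$. The Cauchy–Schwarz inequality gives
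$$|\ell_m|\le XM^2\Big(F\Big(2z\sum_j\lambda_j^{-1}\Big)^{1/2}+\bar F^2D^2+\bar F\sqrt{2zD}\Big),\qquad\|w_i\|\le\sqrt Q\,(1+\sqrt{2z}).$$
Since $\sum_j\lambda_j^{-1}\lesssim T^2\log T$, this proves (b).

For $z\in[0,2]$, we have $H(x_0,z)=1+o(1)-z$, so $f(x_0)=1+o(1)$.

It remains to prove smoothness. Fix $x$, let $z=f(x)$, and let $(x',z')$ be a sufficiently close point of the graph.

If $z>3$, then by (b) all the $\psi$-terms are affine near $(x,z)$, and every $\varrho_i$ is constant there. Hence $\mathcal D_H\lesssim\|x'-x\|^2$.

If $z\le3$, then by (b) only a bounded number of the $\psi$-terms are not affine near $(x,z)$, and each has a bounded Hessian. Using (V1) and $\zeta\rho M^2=1$, we obtain $\mathcal D_H\lesssim\|x'-x\|^2+|z'-z|^2$. Each term of $h$ is nonnegative with an $O(1)$-Lipschitz gradient in $x$, and each coordinate occurs in a bounded number of terms. Therefore $\|\nabla_xH\|^2\lesssim z\le3$, and so $|z'-z|\lesssim\|x'-x\|$.

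In both cases $\mathcal D_f(x',x)\le\frac L2\|x'-x\|^2$ with an absolute constant $L$. The function $\frac L2\|\cdot\|^2-f$ thus has a local supporting hyperplane at every point, so it is convex. Since $f$ is convex, $\nabla f$ is $L$-Lipschitz. □

### 3.2. Properties of the iterates

Consider any run of Algorithm 1 on $f$ from $x_0$, with $\bar\delta\le T^{-2}$. The following assumption is in force through Lemma 9 and will lead to a contradiction.

**Assumption 1.** *There is a first index $N$ with $\pi_N\le3/4$, and $N\le X\sqrt T$.*

All iteration indices below are at most $N$. Let $z_k=f(x_k)$. For an interval of steps $I=[a,b)$, let $c(I)=\sum_{k\in I}c_k$. Since $N\bar\delta=o(1/Q)$,

$$c([0,N))\le2,\qquad z_a-z_b=c(I)-o(1/Q),\qquad z_k\le1+o(1). \tag{3.2}$$

In particular, $z_k$ is nonincreasing up to $o(1/Q)$, and $\pi_k^2\le2$.

Put $G_k=\nabla_xH(x_k,z_k)$. By Lemma 2(a), there are real numbers $\theta_k,\beta_k$ with

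$$s_k=-\theta_kG_k+\beta_ks_{k-1}. \tag{3.3}$$

Funnel $i$ is *closed* at time $k$ if $z_k\le i/Q-2/M$. Its $\psi$-term then vanishes, and (V3) applies.

By Lemmas 1 and 2(a), one of the two divergences $\mathcal D_H$ between consecutive iterates is $O(c_k)$. This divergence is the sum of the nonnegative divergences of the terms of $H$. Applying (F1) term by term gives

$$\mu\|s_k\|^2+\sum_\varphi|\Delta\varphi'_k|^2+\frac1Q\sum_i\sum_{\lambda\in\{\nu,1-\nu\}}\|\mathcal P(\lambda w_{i,k+1})-\mathcal P(\lambda w_{i,k})\|^2\lesssim c_k. \tag{3.4}$$

Here $\varphi$ ranges over the terms $\frac12(\cdot)_+^2$ in the coordinates $v_j$ and $\bar y_{mj}$, and $\varphi_k'$ is the derivative at time $k$. The index $i$ ranges over the funnels closed at times $k$ and $k+1$, and $w_{i,k}$ is the value of $w_i$ at time $k$.

Let $\phi^m_k=\psi'(m-Mz_k-\ell_m(x_k))$. Define polynomials by $p^m_{-1}=p^m_0=1$ and

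$$\Delta p^m_k(\lambda)=-\theta_k\lambda\big(p^m_k(\lambda)-1+\phi^m_k\big)+\beta_k\Delta p^m_{k-1}(\lambda). \tag{3.5}$$

Then $p^m_k(0)=1$, and by (3.3) the value of $y_{mj}$ at time $k$ is $F(1-p^m_k(\lambda_j))/\lambda_j$. If $\phi^m_k=0$ for $k<a$, then $\deg p^m_k\le k-a$ for $k\ge a$. For $m=2M$, we have $\phi_k^m=1$ for all $k$. We write $p_k=p_k^{2M}$, so that $\pi_k=p_k(\mu)$.

Finally, define the progress and two records by
$$u_k=T(1-\pi_k),\qquad U_k=\max_{l\le k}u_l,\qquad U^m_k=\min\Big\{D,\ \max_{l\le k}T|1-p^m_l(\mu)|\Big\}.$$

**Lemma 3.** *For all $k$ and $m$,*

$$\sum_{j=T}^{T^2}\frac{|1-p_k^m(\lambda_j)|^2}{j}\lesssim X^4M^4,\qquad\max_{[\mu,1]}|p^m_k|\le T^2, \tag{3.6}$$

$$(\Delta U_k)^3\lesssim1+X^2T^2c_k,\qquad(\Delta U^m_k)^3\lesssim1+c_k/\bar F^2. \tag{3.7}$$

*Proof.* The first bound in (3.6) restates $\frac12\sum_j\lambda_jy_{mj}^2\le z_k$. It gives $|p_k^m(\lambda_j)|\lesssim X^2M^2T$. The nodes have spacing $T^{-2}=o(N^{-2})$, so (F2) gives the second bound.

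Suppose that $U_{k+1}>U_k$, and let $j\ge1$ be an integer in $[U_k,U_{k+1}]\subset[0,3T]$. Wall $j$ has not acted up to time $k$, so $v_j=\pi/X$ up to time $k+1$. In step $k$, the absolute value of its derivative therefore changes from $0$ to $(U_{k+1}-j)/(XT)$. Summing the squares and using (3.4) proves the first bound in (3.7).

The second bound follows in the same way, because $\bar y_{mj}=\bar FT(1-p^m(\mu))$ until its wall acts. □

In particular, $\Delta U_k\lesssim XT^{2/3}$. By Hölder's inequality, an interval $I=[a,b)$ of $n$ steps satisfies

$$U_b-U_a\lesssim n+\big(X^2T^2n^2c(I)\big)^{1/3},\qquad U_b^m-U_a^m\lesssim n+\big(n^2c(I)/\bar F^2\big)^{1/3}. \tag{3.8}$$

## 4. Loss of momentum

This section shows that long products of the coefficients $\beta_k$ are very small. The analysis takes place on short intervals in which new progress is made at low cost.

**Definition 1.** *An interval $I=[a,b)$ is a passage if $u_b=U_b$ and*
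$$P:=U_b-U_a\ge M^5\sqrt T,\qquad n:=b-a\le M^7,\qquad c(I)\le M^7/\sqrt T.$$

**Lemma 4.** *Let $I$ be a passage with $\|G_a\|^2\ge M^{24}/\sqrt T$. Then $\beta_k\ne0$ for $a<k<b$. Choose numbers $t_k$, $k\in I$, with $t_k=\beta_kt_{k-1}$ and $\max|t_k|=1$. Then $\gamma_k:=\theta_k/t_k$ satisfies*

$$|\gamma_k|\lesssim M^7/\|G_a\|^2\qquad(a<k<b). \tag{4.1}$$

*Proof.* By Lemma 1, $\|g_k-g_a\|\lesssim\sqrt{nc(I)}\le M^7T^{-1/4}$. Thus $\|G_k\|=(1+o(1))\|G_a\|$ on $I$. Take the inner product of (3.3) with $G_k$ and use Lemma 1 again:

$$|\theta_k|\,\|G_k\|^2\lesssim\sqrt{c(I)}\,\big(\|\beta_ks_{k-1}\|+\|s_k\|\big). \tag{4.2}$$

It follows that $\|s_k-\beta_ks_{k-1}\|\lesssim M^{-8}(\|\beta_ks_{k-1}\|+\|s_k\|)$. Since $s_k\ne0$, we have $\beta_k\ne0$. Since $n\le M^7$, the norms $\|s_k/t_k\|$, $k\in I$, agree up to a factor $1+o(1)$.

At an index with $|t_k|=1$, (3.4) bounds this norm by $O(\sqrt{Tc(I)})$. Dividing (4.2) by $|t_k|$ gives $|\gamma_k|\,\|G_a\|^2\lesssim\sqrt T\,c(I)\le M^7$. □

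In this setting we write $\dot\xi_k=\Delta\xi_k/t_k$ for any sequence $\xi$. Then (3.3) becomes $\dot x_k=\dot x_{k-1}-\gamma_kG_k$ for $a<k<b$. The next lemma says that a mode of unit curvature cannot remain nearly at rest, away from its equilibrium, during a passage.

**Lemma 5.** *Under the hypotheses of Lemma 4, there is no sequence $q_a=1,q_{a+1},\dots,q_b$ with*

$$\sum_{k\in I}|\Delta q_k|\le\frac1M,\qquad n\sum_{a<k<b}|\epsilon_k|\le\frac1M,\qquad\text{where }\epsilon_k=\dot q_k-\dot q_{k-1}+\gamma_kq_k. \tag{4.3}$$

*Proof.* Suppose that such a sequence exists. We show that the coordinates $v_j$ then run far into their walls.

By (4.1), $n\sum|\gamma_k|\lesssim M^{-3}\sqrt T=o(P)$. We have $\dot u_k-\dot u_{k-1}=\gamma_k\pi_k$, and $|\dot u_k|\ge|\Delta u_k|\ge P/n$ for some $k$. Put $B=|\dot u_a|$ and $\tau_k=\sum_{a\le l<k}t_l$. Then

$$|\dot u_k|=(1+o(1))B,\qquad P\lesssim nB,\qquad B|\tau_l-\tau_k|\le|u_l-u_k|+P. \tag{4.4}$$

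Applying (3.4) at an index with $|t_k|=1$ gives $B\lesssim T\sqrt{c(I)}$. Hence $\mu nB=o(1)$.

Fix an integer $j\ge1$ in $[U_a,U_a+P/2]$. Let $e_k$ be the value of $T(\pi-Xv_j)$ at time $k$, and let $\xi_k=u_k-j+e_k$. The derivative of the wall term is $-(\xi_k)_+/(XT)$. This wall has not acted up to time $a$, so $e_a=e_{a+1}=0$ and $\xi_a\le0$. Moreover,

$$\dot e_k-\dot e_{k-1}=-\gamma_k\big((\xi_k)_++\mu e_k\big). \tag{4.5}$$

Define $r_k=(\xi_k)_+/q_k$ and $W_k=\dot e_k-\dot q_kr_k$. Then $r_a=W_a=0$, and (4.5) gives

$$W_k-W_{k-1}=-\dot q_{k-1}\Delta r_{k-1}-\epsilon_kr_k-\mu\gamma_ke_k. \tag{4.6}$$

We also have $\xi_{k+1}=\xi_k+r_k\Delta q_k+t_k(\dot u_k+W_k)$. The first two terms add up to $q_{k+1}r_k$ if $\xi_k>0$. Otherwise $r_k=0$ and their sum is nonpositive. In both cases,

$$|\Delta r_k|\le2|t_k|\,(|\dot u_k|+|W_k|). \tag{4.7}$$

We prove by induction on $l=a+1,\dots,b$ that

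$$|e_k|\le\tfrac1{10}(|u_k-j|+P)\quad(a\le k\le l),\qquad|W_k|\le B\quad(a\le k<l). \tag{4.8}$$

The case $l=a+1$ is clear. Assume (4.8) for some $l<b$. If $k\le l$ and $r_k>0$, then $u_k-j>-|e_k|$. Together with $u_k-j\le P$, this gives

$$|u_k-j|\le P\qquad\text{and}\qquad r_k\lesssim P. \tag{4.9}$$

Also $|e_k|\lesssim nB$ for $k\le l$, by (4.4). Summing (4.6) and using (4.7), we find
$$|W_l|\lesssim B\sum|\Delta q_k|+P\sum|\epsilon_k|+\mu nB\sum|\gamma_k|=o(B).$$

Next put $\chi_k=r_k(\tau_{l+1}-\tau_k)$, so that $\chi_a=\chi_{l+1}=0$. Sum (4.5) twice, substitute $\gamma_kq_k=\dot q_{k-1}-\dot q_k+\epsilon_k$, and sum by parts. This yields
$$e_{l+1}=-\sum_{k=a}^{l}\dot q_k\Delta\chi_k-\sum_{k=a+1}^{l}\epsilon_k\chi_k-\mu\sum_{k=a+1}^{l}\gamma_ke_k(\tau_{l+1}-\tau_k).$$

For $k<l$, let $k'$ be the index in $\{k,k+1\}$ at which $r$ is larger. Then
$$\Delta\chi_k=(\tau_{l+1}-\tau_{k'})\Delta r_k-t_k\min\{r_k,r_{k+1}\},$$
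which vanishes unless $r_{k'}>0$. For $k=l$, we have $\Delta\chi_l=-t_lr_l$. By (4.4), (4.7) and (4.9), in all cases
$$|\Delta\chi_k|\lesssim|t_k|\,(|u_{l+1}-j|+P).$$
Consequently,
$$|e_{l+1}|\lesssim(|u_{l+1}-j|+P)\sum|\Delta q_k|+nP\sum|\epsilon_k|+\mu n^2B\sum|\gamma_k|=o(|u_{l+1}-j|+P).$$
This completes the induction.

Since $P/2\le u_b-j\le P$, (4.8) gives $\xi_b\ge P/4$. This holds for at least $P/3$ values of $j$. By (3.4) and the Cauchy–Schwarz inequality,
$$c(I)\gtrsim\frac{P^3}{nX^2T^2}\ge\frac{M^8}{X^2\sqrt T},$$
which contradicts Definition 1. □

For a given funnel, drop the index $i$ and define its angular momentum by $\omega_k=w_k\wedge w_{k+1}$.

**Lemma 6.** *Let $I=[a,b)$ be a passage. Among any $Q/M^{15}$ or more funnels that are closed at times $a,\dots,b$, at least one satisfies $|\omega_k|\lesssim M^{35}/\sqrt T$ for all $k\in I$.*

*Proof.* Average the bound $h\le2$ and the bound (3.4) over the given funnels. Using (V3) and the Cauchy–Schwarz inequality, at least half of them satisfy
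$$\|w_a\|\lesssim M^{37},\qquad\sum_{k\in I}\|\Delta\mathcal P(\lambda w_k)\|\lesssim M^{15}T^{-1/4}\quad(\lambda=\nu,1-\nu).$$
Call these funnels typical.

For a typical funnel, $\nu\|w_a\|=o(\zeta)$. Hence $\mathcal P(\nu w_k)$ stays in the open disc and equals $\nu w_k$. Therefore

$$\sum_{k\in I}\|\Delta w_k\|\lesssim M^{75}T^{-1/4}=o(\zeta). \tag{4.10}$$

In particular, $\|w_k\|<\sqrt Q$, and
$$\dot w_k=\dot w_{k-1}-\gamma_k\Gamma_k,\qquad\Gamma_k=\mu w_k+\mathcal P(\nu w_k)+\mathcal P((1-\nu)w_k).$$
The funnel contributes $\|\Gamma_a\|^2/Q\ge\min\{\|w_a\|,\zeta\}^2/Q$ to $\|G_a\|^2$. If $\|w_a\|\le\zeta/2$, then $\|w_k\|\le\zeta$ throughout the passage, and so

$$\Gamma_k=(1+\mu)w_k,\qquad\sum_{k\in I}\|\Delta w_k\|\lesssim M^{15}T^{-1/4}. \tag{4.11}$$

We distinguish three cases.

**Case 1:** Some typical funnel has $\|w_a\|<M^{20}T^{-1/4}$. Then (4.11) gives $|\omega_k|\le\|w_k\|\|\Delta w_k\|\lesssim M^{35}/\sqrt T$, as claimed.

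If Case 1 fails, then $\|G_a\|^2\ge\frac12M^{25}/\sqrt T$, so Lemmas 4 and 5 apply. We obtain a contradiction in each of the remaining cases.

**Case 2:** Some typical funnel has $M^{20}T^{-1/4}\le\|w_a\|\le\zeta/2$. Take $q_k=\langle w_k,w_a\rangle/\|w_a\|^2$. By (4.11), $\sum|\Delta q_k|\lesssim M^{-5}$ and $\epsilon_k=-\mu\gamma_kq_k$. By (4.1), $n\sum|\epsilon_k|\lesssim T^{-1/2}$. This contradicts Lemma 5.

**Case 3:** All typical funnels have $\|w_a\|>\zeta/2$. Then $\|G_a\|^2\gtrsim M^{-59}$, and (4.1) gives $\sum|\gamma_k|\lesssim M^{73}$. Choose $k_*$ with $|t_{k_*}|=1$, and define $q$ by
$$q_a=1,\qquad\dot q_{k_*}=0,\qquad\dot q_k-\dot q_{k-1}=-\gamma_k.$$
For a typical funnel, (4.10) bounds both $\|\Gamma_k-\Gamma_a\|$ and $\|\dot w_{k_*}\|$ by $O(M^{75}T^{-1/4})$. Thus
$$\dot w_k=\dot q_k\Gamma_a+O(M^{148}T^{-1/4}).$$
Multiply by $t_k$, and use (4.10) and $\|\Gamma_a\|\ge\zeta/2$. We get $|\Delta q_k|\lesssim M^{170}T^{-1/4}=M^{-130}$, so $\sum|\Delta q_k|\lesssim M^{-123}$. Since $\epsilon_k=\gamma_k(q_k-1)$, we also get $n\sum|\epsilon_k|\lesssim M^{-43}$. This again contradicts Lemma 5. □

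A step $k$ is *marked in an interval* if it belongs to a passage contained in that interval and $\Delta U_k\ge\sqrt T/M^2$.

**Lemma 7.** *(a) An interval on which $U$ rises by at least $T/M$ has at least $Q/M^{15}$ marked steps.*

*(b) To each marked step $k$ one can attach a funnel, distinct for distinct steps, with $i/Q\ge z_{k+1}$ and*

$$\omega_k\ge M^{38}/\sqrt T,\qquad\omega_l=\omega_k\prod_{k<j\le l}\beta_j\quad(k\le l<N). \tag{4.12}$$

*Moreover, $\prod_{k<j\le l}|\beta_j|\le T$.*

*Proof.* (a) Cut the interval, from left to right, into shortest pieces on which $U$ rises by at least $M^5\sqrt T$. Each piece ends at a time when $u=U$.

By (3.7), the steps with $\Delta U_k>M^5\sqrt T$ contribute $O(X^2T/M^{10})=o(T/M)$ to the total rise. Hence there are at least $\sqrt T/(3M^6)$ pieces. By Assumption 1 and (3.2), at most $(X+2)\sqrt T/M^7$ of them fail to be passages. At least $\sqrt T/M^7=Q/M^{15}$ passages remain. Each has a step with $\Delta U_k\ge P/n\ge\sqrt T/M^2$.

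(b) By (3.7), $c_k\gtrsim1/(X^2M^6\sqrt T)$, which is much larger than $1/Q$. Choose $i$ with
$$z_{k+1}+3/Q\le i/Q\le z_k-3/Q.$$
By (3.2), distinct steps give distinct $i$. By (3.2) and Lemma 2(b), the derivative $\psi'$ in funnel $i$ equals $1$ up to time $k$ and $0$ afterwards.

Up to time $k$, we have $\varrho_i\ge2\rho$. Induction using (V2) therefore gives $w_l=\rho(\pi_l,1-\pi_l)$ for $l\le k+1$. Thus $\omega_k=\rho^2\Delta u_k/T\ge M^{38}/\sqrt T$.

For $l>k$, the gradient block of this funnel is parallel to $w_l$, so (3.3) gives $\omega_l=\beta_l\omega_{l-1}$. The last assertion follows from $\|w_l\|^2\lesssim Q$. □

We can now show that a fast run contains many approximate restarts. Put $K=X^3$.

**Theorem 1.** *Under Assumption 1, there are successive disjoint intervals $I_i=[a_i,b_i)$, $i=1,\dots,K$, with $b_K<N$ and the following properties.*

*(a) We have $b_i-a_i\lesssim X^{27}\sqrt T/M$ and $c(I_i)\lesssim X^{26}/M$. For $i<K$, $\pi_{b_{i+1}}/\pi_{b_i}\le1-1/(20K)$.*

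*(b) There are a gate $m_i$ and a step $k_i\in I_i$ such that $\phi_k^{m_i}=0$ for $k\le a_i$, $\phi_k^{m_i}=1$ for $k\ge k_i$, and*

$$\prod_{k_i<j\le l}|\beta_j|\le e^{-X^4}\qquad(b_i\le l<N). \tag{4.13}$$

*Proof.* To a range of levels $[\ell,\ell']\subset[0,T/5]$ we associate the steps between the first times at which $u\ge\ell$ and $u\ge\ell'$. The overshoot at these times is $O(XT^{2/3})=o(T/M)$, so both times precede $N$.

The range $[(2i-1)T/(10K),\,2iT/(10K)]$ contains at least $M/(20X^{26})$ nonoverlapping ranges of length $X^{23}T/M$. By averaging, one of them has an associated interval $I_i$ satisfying the first two bounds in (a). The third bound holds because the ranges used for $i$ and $i+1$ are at least $T/(10K)$ apart.

Split the range of $I_i$ into equal parts, with associated intervals $J_0,\dots,J_{2X^4+1}$. On each of them $U$ rises by at least a constant times $X^{19}T/M$. By (3.8) and (a), each has cost $\gtrsim X/M$. By (3.2), $z$ falls by $\gtrsim X/M$ across each of them.

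Choose $m_i$ so that $m_i/M$ lies between the values of $z$ at the two ends of $J_0$, at distance at least $3/M$ from both. Then $\phi^{m_i}_k=0$ for $k\le a_i$, and $\phi^{m_i}_k=1$ after $J_0$.

Let $l$ be a step marked in $J_{2r+1}$, with $r\ge1$. The funnels attached to the steps marked in $J_{2r-1}$ are closed after $J_{2r}$. By Lemmas 6 and 7, one of these steps, say $k$, satisfies
$$\prod_{k<j\le l}|\beta_j|=|\omega_l/\omega_k|\lesssim M^{-3}.$$
For large $X$, this product is at most $e^{-2}$.

Start from a step marked in $J_{2X^4+1}$ and apply this argument $X^4$ times. We reach a step $k_i$ in $J_1$. By the last assertion of Lemma 7, the product in (4.13) is at most $Te^{-2X^4}\le e^{-X^4}$. □

## 5. The complexity lower bound

After an exact restart at time $k$, all later residual polynomials are divisible by $p_k$. We show that the approximate restarts of Theorem 1 have the same effect on the number of zeros near the origin. Put
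$$R=K(\log T)^2/T,\qquad A=X^{5/2}\log T.$$
By (3.6) and (F3),

$$|p_k^m(\lambda)|\le e^{O(A)}\qquad(|\lambda|\le8R). \tag{5.1}$$

**Lemma 8.** *For each $i$, the polynomial $p=p_{b_i}^{m_i}$ satisfies $|p(\mu)-1|\le M^{-1/2}$, and $p(\lambda)=1+o(1)$ for $|\lambda|\le2R$.*

*Proof.* We have $U_{a_i}^{m_i}=0$. By (3.8) and Theorem 1(a),
$$U_{b_i}^{m_i}\lesssim N+D\,(X^{82}/\sqrt M)^{1/3}=o(D).$$
Hence $T|p(\mu)-1|\le D$, which is the first assertion.

Since $\deg p\lesssim X^{27}\sqrt T/M$, (3.6) and (F3) give $|p|\lesssim T^2$ on the disc of radius $M^2/(X^{54}T)$. The radius $R'=M^{3/2}/T$ is smaller by the factor $X^{-46}$. On $|\lambda|\le R'$, therefore, $p$ differs by $o(1)$ from its Taylor polynomial of the fixed degree $11000$.

By (3.6), the root mean square of $p$ over the equally spaced nodes $\lambda_j\in[R'/2,R']$ is $O(X^2M^2)$. The number of these nodes tends to infinity. After rescaling by $R'$, the equivalence of norms on polynomials of fixed degree gives $|p|\lesssim X^2M^2$ on $|\lambda|\le R'$.

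Cauchy's estimates now yield
$$p(\lambda)=1+p'(0)\lambda+O(X^2|T\lambda|^2/M)\qquad(|\lambda|\le R'/2).$$
Taking $\lambda=\mu$ gives $|p'(0)|\lesssim TM^{-1/2}$. Since $2TR\le X^4$, the second assertion follows. □

**Lemma 9.** *Each $p_k$ has $O(A)$ zeros in $|\lambda|\le4R$. There is $R_1\in[R,2R]$ such that $|p_k(\lambda)|\ge e^{-O(A\log T)}$ for all $k<N$ and $|\lambda|=R_1$.*

*Proof.* The first assertion follows from (5.1), $p_k(0)=1$ and Jensen's formula. Together the $p_k$ have $O(NA)=o(T)$ such zeros. Hence some $R_1\in[R,2R]$ is at distance at least $R/T$ from all their moduli.

Divide $p_k$ by its Blaschke product for the disc $|\lambda|<4R$. The quotient has no zeros in this disc, is bounded by $e^{O(A)}$, and has modulus at least $1$ at the origin. By Harnack's inequality, its modulus is at least $e^{-O(A)}$ on $|\lambda|\le2R$. Each of the $O(A)$ Blaschke factors has modulus at least $1/(6T)$ on $|\lambda|=R_1$. □

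The main result follows.

**Theorem 2.** *Let $0<\sigma_1<\sigma_2<1$ and $\varepsilon_0=10^{-6}$. There is $\kappa_0=\kappa_0(\sigma_1,\sigma_2)$ with the following property. For every $\kappa\ge\kappa_0$ and every $\bar\delta\ge0$, there are $d\le\kappa^3$, a point $x_0\in\mathbb R^d$, and a strongly convex $f:\mathbb R^d\to\mathbb R$ with Lipschitz gradient and condition number at most $\kappa$, such that every run of Algorithm 1 from $x_0$ satisfies*
$$f(x_k)-f^*>\tfrac12\,(f(x_0)-f^*)\qquad\text{for all }k\le\kappa^{1/2+\varepsilon_0}.$$

*Proof.* First let $f$ be the function (3.1), let $\bar\delta\le T^{-2}$, and suppose that Assumption 1 holds. Let $Z(p)$ be the number of zeros of $p$ in $|\lambda|<R_1$, counted with multiplicity.

Fix $i<K$, and write $\hat p_k=p_k^{m_i}$, $b=b_i$ and $b'=b_{i+1}$. For $k>k_i$, both $p_k$ and $\hat p_k$ satisfy (3.5) with $\phi=1$. Hence $\Omega_k=p_k\hat p_{k+1}-p_{k+1}\hat p_k$ satisfies $\Omega_k=\beta_k\Omega_{k-1}$. By (4.13) and (5.1),
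$$|\Omega_k(\lambda)|\le e^{-X^4+O(A)}\qquad(k\ge b,\ |\lambda|\le2R).$$
Now
$$\frac{\hat p_{b'}}{p_{b'}}-\frac{\hat p_b}{p_b}=\sum_{k=b}^{b'-1}\frac{\Omega_k}{p_kp_{k+1}}.$$
The denominators are bounded below by Lemma 9 on $|\lambda|=R_1$, and by $p_k(\mu)>3/4$ at $\lambda=\mu$. Lemma 8 and (5.1) give $|\hat p_b/p_b|\ge e^{-O(A)}$. Since $A\log T=o(X^4)$,

$$\frac{\hat p_{b'}\,p_b}{\hat p_b\,p_{b'}}=1+O(e^{-X^4/2})\qquad\text{on }|\lambda|=R_1\text{ and at }\lambda=\mu. \tag{5.2}$$

By Lemma 8, $Z(\hat p_b)=0$. The argument principle therefore gives

$$Z(p_{b_{i+1}})=Z(p_{b_i})+Z(\hat p_{b'}). \tag{5.3}$$

At $\lambda=\mu$, (5.2), Lemma 8 and Theorem 1(a) give

$$0<\hat p_{b'}(\mu)\le1-\frac1{30K}. \tag{5.4}$$

Each step belongs to at most two of the intervals $[a_i,b_{i+1})$. Hence, for at least $K/3$ values of $i$,
$$\deg\hat p_{b'}\le b_{i+1}-a_i\le4N/K.$$
For these $i$, (3.6) and (F3) give $|\hat p_{b'}|\le T^3$ on $|\lambda|\le R_1$.

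Suppose that such a polynomial has no zero in $|\lambda|<R_1$. Then $\log(T^3/|\hat p_{b'}|)$ is harmonic and nonnegative there, and equals $3\log T$ at the origin. Harnack's inequality gives
$$\big|\log\hat p_{b'}(\mu)\big|\lesssim\frac\mu R\log T=\frac1{K\log T},$$
which contradicts (5.4).

Thus $Z(\hat p_{b'})\ge1$ for at least $K/3$ values of $i$. By (5.3), $Z(p_{b_K})\ge X^3/3$. But Lemma 9 gives $Z(p_{b_K})\lesssim X^{5/2}\log T$. Assumption 1 is therefore false for large $X$, and $\pi_k>3/4$ for all $k\le X\sqrt T$.

At the minimizer $\nabla_xH=0$, so $\pi=0$ there. Lemma 2(c) and $f^*\ge0$ now give
$$f(x_k)-f^*\ge(1-o(1))\pi_k^2\ge\tfrac9{16}-o(1)>\tfrac12(f(x_0)-f^*)\qquad(k\le X\sqrt T).$$

The condition number of $f$ is at most $C_0T$ for an absolute constant $C_0\ge1$, and the dimension is at most $T^3$. Given $\kappa$, take the largest integer $X$ with $C_0T\le\kappa$. For large $\kappa$,
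$$X\sqrt T=T^{1/2+1/240000}\ge\kappa^{1/2+\varepsilon_0}.$$

Finally, for general $\bar\delta$, use the function $S^2f(x/S)$ and the point $Sx_0$, where $S\ge1$ and $\bar\delta/S^2\le T^{-2}$. The condition number is unchanged, and runs on this function correspond to runs on $f$ with tolerance $\bar\delta/S^2$. □

**Corollary 1.** *Fix $\sigma_1$, $\sigma_2$ and $\bar\delta$. For every sufficiently large $k$, there are a convex function with $L$-Lipschitz gradient and a starting point such that every run of Algorithm 1 satisfies*
$$f(x_k)-f^*\ge\frac{L\|x_0-x^*\|^2}{4k^{2-3\varepsilon_0}}.$$

*Proof.* Apply Theorem 2 with $\kappa=k^{2-3\varepsilon_0}$, so that $k\le\kappa^{1/2+\varepsilon_0}$. Strong convexity gives $f(x_0)-f^*\ge L\|x_0-x^*\|^2/(2\kappa)$. □

**Remark 2.** (a) The line search alone does not cause the lower bound. Exact minimization over the span of $g_k$, $x_k-x_0$ and a suitably weighted sum of past gradients gives $f(x_k)-f^*\le2L\|x_0-x^*\|^2/(k+1)^2$; see [13] and [15, Proposition 3.2]. Its steps are exact, and it halves the gap within $\lceil\sqrt{8\kappa}\,\rceil$ iterations.

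(b) Euclidean space, with the retraction $x+\eta$ and the identity transport, is a special case of the Riemannian setting. Hence no general theorem for Riemannian two-term methods with these line searches can give the optimal rate. In particular, no change to the four directions or the restart test of [10] that keeps the form of Algorithm 1 can yield the R-linear factor $1-c/\sqrt\kappa$.

## 6. Conclusions

This paper shows that methods searching in the span of the gradient and the previous step, with Wolfe or exact stepsizes, miss the optimal worst-case complexity by a power of the condition number. For each large condition number, one function defeats all real coefficient sequences at once. An optimal method must therefore use a different subspace or a different kind of line search.

The result is asymptotic. The exponent $\varepsilon_0$ is small, and both $\kappa_0$ and the dimension are very large, so it makes no prediction for problems of practical size. The sharp exponent is not determined here. The proof also uses the curvature condition (2.2) and the near monotonicity of $f(x_k)$. It does not cover pure backtracking, or nonmonotone searches whose tolerance scales with the objective.
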